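# Stationary Solutions of Extended Trust Region Subproblems: Hölder Stability under Slater's Condition and a Continuity Criterion for Two Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a quadratic function over an ellipsoid cut by $m$ linear inequalities, with all data subject to perturbation. Under Slater's condition alone, the stationary and global solution maps are upper Hölder continuous with the sharp exponent $1/3$. For $m\le2$, the stationary solution map is lower semicontinuous if and only if Slater's condition holds, there are finitely many stationary solutions, and at each of them one of two Brouwer indices is nonzero. This criterion holds for any $m$ if at most three constraints are active at each stationary solution. Without such a restriction, its necessity fails for $m=3$.

**Key words:** *extended trust region subproblem, stationary solution, lower semicontinuity, Hölder continuity, Brouwer degree*

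**Mathematics Subject Classification:** *90C20, 90C31, 90C33*

## 1 Introduction

This paper concerns the *extended trust region subproblem (ETRS)*

$$\min\ f(x):=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad x^TDx\le\alpha,\ \ Ax+b\le0.\qquad (ET(\omega))$$

Here $Q$ is a symmetric $n\times n$ matrix, $D$ is symmetric positive definite, $\alpha>0$, $A\in\mathbb R^{m\times n}$ and $\omega=(Q,c,D,\alpha,A,b)$. We write $S(\omega)$ and $G(\omega)$ for the sets of stationary and global solutions.

Nghi and Tam [14, Theorems 3.1 and 5.1] proved that $G$ and $S$ are upper semicontinuous at $\bar\omega$ under Slater's condition. For the lower semicontinuity of $S$, they stated one necessary condition and six sufficient ones [14, Theorems 5.4 and 5.6]. These leave a wide gap, since five of the six apply only when $S(\bar\omega)$ is a singleton. The remaining one is incorrect, as is the bound $|S(\bar\omega)|\le2^m$ in the necessary condition (see Example 5.8 and Remark 5.10).

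The closest other work is the following.

(i) For $m=0$, Lee, Tam and Yen [11] gave a necessary condition and a separate sufficient condition for the lower semicontinuity of $S$. Wang and Hu [18] studied continuous selections in the same setting.

(ii) The stronger Lipschitz-like property was examined through coderivatives in [8, 15] for one constraint, and in [13] for ETRS with $m=1$.

(iii) For $m=0$, Jiang and Li [9] proved an error bound of order $1/4$ for the global solution set. Wang and Hu [17] obtained upper Hölder estimates for least squares problems over a ball.

We improve the results of [14] in two ways. First, for all $n$ and $m$, Slater's condition implies that $S$ and $G$ are upper Hölder continuous with exponent $1/3$. Consequently, lower semicontinuity of $S$ at a point is equivalent to Hölder continuity at that point.

Second, we characterize this property completely for $m\le2$. No assumption on the Hessian, strict complementarity or linear independence is needed. The criterion extends to a class of problems with arbitrary $m$, and to our knowledge it is new even for $m=0$. Outside that class we obtain a necessary condition and a sufficient condition, but not a characterization.

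The use of degree for stationary solutions goes back to Kojima [10], and the persistence of topologically nontrivial critical points is a classical principle [3]. Our main task is the converse: when the indices vanish, the solution must be removed by changing only the finitely many entries of $\omega$. This is related to covering problems for complementary cones [5, 6].

Section 2 collects the tools. Section 3 proves the Hölder estimate. Section 4 treats lower semicontinuity for arbitrary $m$, and Section 5 proves the criterion.

## 2 Preliminaries

We fix $\bar\omega=(\bar Q,\bar c,\bar D,\bar\alpha,\bar A,\bar b)$ and change variables linearly so that $\bar D=I$. Let $\mathcal F(\omega)$ be the feasible set, with slacks

$$w_0(x)=\tfrac12(\alpha-x^TDx),\qquad w_i(x)=-A_ix-b_i\quad(1\le i\le m).$$

*Slater's condition* means that all slacks are positive at some point. A point $x$ is a *stationary solution* if it is part of a zero $(x,\lambda,\mu)$, called a *KKT triple*, of

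$$K(x,\lambda,\mu)=\big((Q+\lambda D)x+A^T\mu+c,\ \min(\lambda,w_0),\ (\min(\mu_i,w_i))_{i=1}^m\big).$$

Under Slater's condition at $\bar\omega$, KKT triples for $\omega^k\to\bar\omega$ are bounded, and their cluster points are KKT triples for $\bar\omega$ [14, proof of Theorem 5.1]. We use this throughout.

Call $\bar x\in S(\bar\omega)$ *persistent* if $\operatorname{dist}(\bar x,S(\omega))\to0$ as $\omega\to\bar\omega$. Thus $S$ is *lower semicontinuous* at $\bar\omega$ exactly when $S(\bar\omega)$ is nonempty and all its points are persistent.

We need the following known results.

- **Hoffman [7].** The distance to a nonempty polyhedron is at most a constant times the violation of its defining relations.
- **Luo and Sturm [12].** If a quadratic function $q$ has a zero in a polyhedron $P$, then $\operatorname{dist}(z,P\cap q^{-1}(0))=O(|q(z)|^{1/2})$ on bounded subsets of $P$.
- **Local conic structure [1, Section 9.3].** In a small ball about a point, a semialgebraic set is a cone, possibly without its vertex, up to a homeomorphism preserving the distance to that point.
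- **Poincaré–Hopf formula [4].** At an isolated critical point $\bar x$ of a $C^1$ function $\psi$, the local degree of $\nabla\psi$ is $\chi(C,C\setminus\{\bar x\})$, where $C=\{\psi\le\psi(\bar x)\}$. Here $\chi$ is the alternating sum of the Betti numbers.
- **Smith's theorem [2, Chapter III].** The fixed set of an involution of a contractible finite-dimensional polyhedron is acyclic modulo 2.

Assume Slater's condition, and fix $\gamma>0$ with $\gamma\|\bar Q\|<1/2$. For $\omega$ near $\bar\omega$, consider the Moreau envelope

$$\psi_\omega(x)=\min_{z\in\mathcal F(\omega)}\Big\{f(z)+\frac{\|z-x\|^2}{2\gamma}\Big\}.$$

The minimizer $p_\omega(x)$ is unique, 2-Lipschitz in $x$ and continuous in $(\omega,x)$. Moreover, $\nabla\psi_\omega(x)=(x-p_\omega(x))/\gamma$ vanishes exactly on $S(\omega)$. We omit the subscript $\bar\omega$.

The *index* $\operatorname{ind}(\bar x)$ of an isolated stationary solution is the local degree of $\nabla\psi$. If $S(\bar\omega)$ is finite, the indices sum to 1, since $p$ is bounded. Put

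$$N_r=\{x\in\mathcal F(\bar\omega):\|x-\bar x\|<r,\ f(x)<f(\bar x)\},$$
$$Z_r=\{x:0<\|x-\bar x\|<r,\ \psi(x)\le\psi(\bar x)\}.$$

For small $r'<r$, the inclusions $N_{r'}\subset N_r$ and $Z_{r'}\subset Z_r$ are homotopy equivalences, by the conic structure. We call $N(\bar x):=N_r$ the *lower set*. The empty set counts as noncontractible.

A stationary solution is *nondegenerate* if the active gradients are independent, their multipliers are positive, and the restriction of $Q+\lambda D$ to their orthogonal complement is nonsingular.

**Lemma 2.1.** *Assume Slater's condition, and let $\bar x$ be isolated in $S(\bar\omega)$.*

(i) *For small $r$, the inclusion $N_r\subset Z_r$ is a homotopy equivalence, and $\operatorname{ind}(\bar x)=1-\chi(N(\bar x))$.*

(ii) *If the multiplier of $\bar x$ is unique, then $\operatorname{ind}(\bar x)$ is the local degree of $K$. It equals $\pm1$ if $\bar x$ is nondegenerate.*

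*Proof.* (i) We have maps $N_r\hookrightarrow Z_r\xrightarrow{p}N_{2r}\hookrightarrow Z_{2r}$. For $x\in N_r$, the segment $[x,p(x)]$ lies in $N_{2r}$, because $f+\|\cdot-x\|^2/(2\gamma)$ is convex. For $x\in Z_r$ and $z\in(x,p(x)]$,

$$\psi(z)\le f(p(x))+\|p(x)-z\|^2/(2\gamma)<\psi(x),$$

so the segment lies in $Z_{2r}$. Both compositions of two consecutive maps are therefore homotopy equivalences, and hence so are all three maps. The Poincaré–Hopf formula gives the index.

(ii) At a nondegenerate solution, $\nabla\psi$ and $K$ are smooth, and both Jacobian determinants have the sign of the determinant of the restricted Hessian. For almost all $(c,\alpha,b)$, every stationary solution is nondegenerate, by Sard's theorem (see [16]). Additivity and invariance of the degree finish the proof. □

## 3 Hölder Continuity of the Stationary and Global Solution Maps

The following theorem strengthens [14, Theorems 3.1(i) and 5.1] under the same hypothesis. We write $\mathbb B$ for the closed unit ball.

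**Theorem 3.1.** *If $(ET(\bar\omega))$ satisfies Slater's condition, there is $\kappa>0$ such that, for all $\omega$ near $\bar\omega$,*

$$S(\omega)\subset S(\bar\omega)+\kappa\|\omega-\bar\omega\|^{1/3}\mathbb B,\qquad G(\omega)\subset G(\bar\omega)+\kappa\|\omega-\bar\omega\|^{1/3}\mathbb B.$$

*Proof.* Let $0<\varepsilon_k=\|\omega^k-\bar\omega\|\to0$, and let KKT triples $(x^k,\lambda^k,\mu^k)$ for $\omega^k$ converge to $(\bar x,\bar\lambda,\bar\mu)$. It suffices to find, along a subsequence, points $\hat x^k\in S(\bar\omega)$ with

$$f(\hat x^k)=f(\bar x),\qquad\|x^k-\hat x^k\|=O(\varepsilon_k^{1/3}).$$

This also covers $G$, because $x^k\in G(\omega^k)$ implies $\bar x\in G(\bar\omega)$ by [14, Theorem 3.1(i)]. We pass to subsequences freely and write $\varepsilon=\varepsilon_k$, $s=\lambda^k-\bar\lambda$.

We may assume that the set $J$ of linear constraints active at $x^k$ is constant. Let $P$ be the polyhedron of pairs $(x,\mu)$ satisfying

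$$(\bar Q+\bar\lambda I)x+\bar A^T\mu+\bar c=0,\quad \bar Ax+\bar b\le0,\quad\bar A_Jx+\bar b_J=0,\quad\mu\ge0,\quad\mu_i=0\ (i\notin J).$$

It contains $(\bar x,\bar\mu)$. Suppose that $(x,\mu)\in P$ and $\min(\bar\lambda,\bar\alpha-\|x\|^2)=0$. Then $x$ is stationary, and expanding the Lagrangian at $\bar x$ gives

$$f(x)-f(\bar x)=\tfrac12(x-\bar x)^T(\bar Q+\bar\lambda I)(x-\bar x)=-\tfrac12(\mu-\bar\mu)^T\bar A(x-\bar x)=0.$$

Hoffman's bound gives $(x',\mu')\in P$ within $O(\varepsilon+|s|)$ of $(x^k,\mu^k)$. If $\bar\lambda=0$ and $\|x'\|^2\le\bar\alpha$, take $\hat x^k=x'$. Otherwise $\|x'\|^2-\bar\alpha=O(\varepsilon+|s|)$ and $\|\bar x\|^2=\bar\alpha$, so the Luo–Sturm bound applies. In both cases we obtain $\hat x^k\in S(\bar\omega)$ with $f(\hat x^k)=f(\bar x)$ and

$$\|x^k-\hat x^k\|=O\big((\varepsilon+|s|)^{1/2}\big).\tag{3.1}$$

If $\lambda^k=0$ for all $k$, then $s=0$ and we are done. If $\|x^k-\bar x\|=O(\varepsilon^{1/3})$, we take $\hat x^k=\bar x$ instead. So assume that $\lambda^k>0$ and $\varepsilon=o(\|x^k-\bar x\|^3)$.

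Let $u$ and $g$ be the projections of $x^k-\bar x$ and $\bar x$ onto $\ker\bar A_J$, and let $H$ be the compression of $\bar Q+\bar\lambda I$ to this subspace. Then $x^k-\bar x=u+O(\varepsilon)$ and

$$Hu+s(g+u)=O(\varepsilon),\qquad g^Tu+\tfrac12\|u\|^2=O(\varepsilon).\tag{3.2}$$

The second relation forces $g\ne0$, and the first then gives $s=O(\|u\|)$. Let $(u,s)/\|u\|\to(e,\sigma)$, so that $He+\sigma g=0$ and $g^Te=0$. Multiplying the first relation in (3.2) by $e^T$ and using the second, we get

$$\tfrac12\sigma\|u\|^2+s\,e^Tu=O(\varepsilon).$$

Dividing by $\|u\|^2$ and passing to the limit shows that $\sigma=0$. Hence $s=O(\varepsilon/\|u\|)=o(\varepsilon^{2/3})$, and (3.1) gives the estimate. □

**Example 3.2.** Minimize $\frac12(x_1-1)^2-tx_2$ over the unit disc. For $t=0$, the only stationary solution is $(1,0)$; this is the ill case of [9]. For small $t>0$, the solution satisfies $x_1=1/(1+\lambda)$, $\lambda x_2=t$ and $\|x\|=1$. Thus $x_2\sim(2t)^{1/3}$, so the exponent is sharp for both $S$ and $G$.

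## 4 Lower Semicontinuity of the Stationary Solution Map

We first correct the bound in [14, Theorem 5.4] and remove its rank assumption. As in that paper, the proof uses a generic perturbation.

**Theorem 4.1.** *If $S(\bar Q,\cdot,\bar D,\bar\alpha,\bar A,\cdot)$ is lower semicontinuous at $(\bar c,\bar b)$, then Slater's condition holds and*

$$|S(\bar\omega)|\le\sum_{j=0}^{\min(m,n)}\binom mj\big(2(n-j)+1\big).$$

*Proof.* For small $\varepsilon>0$, there is a feasible point $x$ for $b=\bar b+\varepsilon(1,\dots,1)$. Then $(1-\delta)x$ is a Slater point for $\bar\omega$ when $\delta>0$ is small.

By lower semicontinuity, it suffices to prove the bound for generic $(c,b)$. For generic $b$, the system $\bar A_Jx+b_J=0$ is solvable only if $\bar A_J$ has independent rows. Fix such a set $J$ with $|J|=j$, and write $x=x_J+y$, where $x_J$ is the solution of least norm.

In an orthonormal eigenbasis of the compression of $\bar Q$ to $\ker\bar A_J$, a stationary solution with active set $J$ satisfies $(q_i+\lambda)y_i=-d_i$ for $1\le i\le n-j$. For generic $c$, all $d_i$ are nonzero, so $\lambda$ determines $y$. Either $\lambda=0$ or

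$$\sum_i d_i^2/(q_i+\lambda)^2=\bar\alpha-\|x_J\|^2.$$

This gives at most $2(n-j)+1$ points. □

**Corollary 4.2.** *The map $S$ is lower semicontinuous at $\bar\omega$ if and only if, for $\omega$ near $\bar\omega$, the set $S(\omega)$ is nonempty and at Hausdorff distance $O(\|\omega-\bar\omega\|^{1/3})$ from $S(\bar\omega)$.*

*Proof.* Sufficiency is clear. If $S$ is lower semicontinuous, then Slater's condition holds and $S(\bar\omega)$ is finite. Each $\bar x\in S(\bar\omega)$ is therefore the nearest point of $S(\bar\omega)$ to some point of $S(\omega)$. Apply Theorem 3.1. □

The next proposition adapts the usual deformation argument [3] to a moving feasible set.

**Proposition 4.3.** *Under Slater's condition, an isolated stationary solution with noncontractible lower set is persistent.*

*Proof.* Let $\bar x$ be isolated and not persistent, and normalize $f(\bar x)=0$. Write $B_r$ for the open ball of radius $r$ about $\bar x$. There are a small $r$ and a sequence $\omega^k\to\bar\omega$ with $S(\omega^k)\cap\bar B_r=\emptyset$.

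Choose $a>0$ with $\|\nabla\psi\|>a$ on $\bar B_r\setminus B_{r/2}$, and then $\rho<r/2$ with $\psi<ar/4$ on $\bar B_\rho$. Given a compact set $C\subset N_\rho$, choose $0<\delta<ar/4$ with $\psi<-\delta$ on $C$. For large $k$, the function $h=\psi_{\omega^k}$ satisfies the same three inequalities, and $|h-\psi|<\delta$ on $\bar B_r$.

Along a trajectory of $-\nabla h$ that crosses $\bar B_r\setminus B_{r/2}$, the value of $h$ drops by more than $ar/2$. Since $h$ has no critical point in $\bar B_r$, every trajectory from $B_\rho$ reaches $\{h\le-\delta\}$ inside $B_r$, at a time depending continuously on its initial point.

This defines a continuous map $B_\rho\to Z_r$ that fixes $C$. Thus $Z_r$ is nonempty, and every compact subset of $N_\rho$ contracts in $Z_r$. By Lemma 2.1(i) and Whitehead's theorem, $N_\rho$ is contractible. □

## 5 A Criterion for Continuity of the Stationary Solution Map

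Assume Slater's condition, and let $\bar x\in S(\bar\omega)$. Call an active linear constraint *redundant* if its gradient is a nonnegative combination of the other active gradients. Deleting it does not change the feasible set.

Delete redundant constraints one at a time until none is left. We call $\bar x$ *tame* if the remaining active constraints satisfy one of two conditions.

**(T1)** Their gradients are independent, and at most three of them are left when the linear constraints with positive multipliers are disregarded.

**(T2)** They are the ellipsoid constraint and two linear constraints with independent gradients, and $\bar x=\bar A_1^T+\bar A_2^T$ after renumbering and positive scaling.

By Slater's condition, a linear dependence among active gradients has coefficients of both signs. With at most three gradients, one of these signs occurs only once. Hence *$\bar x$ is tame whenever at most three active constraints remain*. This always happens if $m\le2$, if $n\le2$, or if no three of the hyperplanes meet in the ellipsoid.

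Let $\bar x$ be tame and isolated. Let $(\bar\lambda,\bar\mu)$ be the multiplier of the remaining system with the largest $\bar\lambda$, and put

$$L=\{y:\bar A_iy=0\text{ whenever }\bar\mu_i>0\}.$$

Let $H$ be the compression of $\bar Q+\bar\lambda I$ to $L$. Let $g$ be the projection of $\bar x$ onto $L$, and let $a_1,\dots,a_k$ be the projected gradients of the remaining active linear constraints with zero multiplier. Define

$$E=\{e\in L:He=0,\ g^Te=a_1^Te=\dots=a_k^Te=0\}\quad\text{if }\bar\lambda>0,$$

and $E=\{0\}$ if $\bar\lambda=0$. Put $V=L\cap E^\perp$. We attach two integers to $\bar x$:

- $\iota_0$ is the index of $\bar x$ for the problem restricted to $\bar x+V$;
- $\iota_1$ is its index for the problem restricted to $\bar x+V+\mathbb Re$, where $0\ne e\in E$. If $E=\{0\}$, we set $\iota_1=\iota_0$.

The proof of Lemma 5.2 shows that they are well defined. Our main result is the following.

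**Theorem 5.1.** (i) *Under Slater's condition, an isolated tame stationary solution is persistent if and only if $(\iota_0,\iota_1)\ne(0,0)$.*

(ii) *Assume Slater's condition and that all points of $S(\bar\omega)$ are tame. Then $S$ is continuous at $\bar\omega$ if and only if $S(\bar\omega)$ is finite and $(\iota_0,\iota_1)\ne(0,0)$ at each of its points.*

(iii) *For $m\le2$, the map $S$ is lower semicontinuous at $\bar\omega$ if and only if Slater's condition holds, $S(\bar\omega)$ is finite, and $(\iota_0,\iota_1)\neq(0,0)$ at each of its points.*

We prove it through five lemmas. In all of them, Slater's condition holds and $\bar x$ is isolated and tame.

**Lemma 5.2.** (i) *If $(\iota_0,\iota_1)\ne(0,0)$, then $\bar x$ is persistent.*

(ii) *If $\bar x$ is not persistent after a redundant constraint is deleted, or after the problem is restricted to $\bar x+L$, then it was not persistent before.*

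*Proof.* Consider the system left after the deletions, and turn the constraints with $\bar\mu_i>0$ into equalities. Before and after this change, the multipliers at $\bar x$ form a bounded set on which $\mu_i\ge\bar\mu_i$. Indeed, under (T2) we have $\min(\bar\mu_1,\bar\mu_2)=0$, and the multipliers are $(\bar\lambda-t,\bar\mu_1+t,\bar\mu_2+t)$ with $0\le t\le\bar\lambda$. So the two problems have the same stationary solutions near $\bar x$, for all data near $\bar\omega$. This proves (ii) for the restriction.

For a deletion, take perturbations of the smaller system that remove $\bar x$. Relax the deleted constraint, by amounts tending to zero, so that it is inactive on the perturbed feasible sets. This completes (ii).

For $y\in L$, we have

$$f(\bar x+y)-f(\bar x)=\tfrac12y^THy+\bar\lambda w_0,\qquad w_i=-a_i^Ty,$$

and $w_0=-g^Ty-\frac12\|y\|^2$ if the ellipsoid constraint is active. These functions are invariant under orthogonal maps of $E$. The restrictions defining $\iota_0$ and $\iota_1$ therefore satisfy Slater's condition and have $\bar x$ as an isolated stationary solution. Also, $\iota_1$ does not depend on $e$.

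Next we show that $N(\bar x)$ is homotopy equivalent to its intersection with $\bar x+L$. Under (T1), use the active slacks as part of a local coordinate system, and decrease to zero those with $\bar\mu_i>0$. This preserves feasibility and decreases $f$. Under (T2), either $\bar\mu=0$ and there is nothing to prove, or, say, $\bar\mu_1>0$. In that case decrease $w_1$ with $w_0$ fixed; then $w_2=w_0-w_1+\frac12\|x-\bar x\|^2$ increases.

If $\bar x$ is not persistent, this intersection is contractible by Proposition 4.3. The lower sets of the two restrictions are its fixed sets under orthogonal involutions of $E$. Smith's theorem and Lemma 2.1(i) give $\iota_0=\iota_1=0$. □

For the converse, we may now work on $L$, with $\bar\mu=0$ and no redundant constraints. We start with a fact about linear complementarity.

**Lemma 5.3.** *Let $B$ be a symmetric matrix of order at most three. Suppose that $\Phi(\nu)=\min(\nu,B\nu)$ vanishes only at $0$ and has degree zero. Then some coordinate unit vector $\mathbf e_i$ is not a value of $\Phi$.*

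*Proof.* Adding an identity block, we may assume that the order is three. Write $w=B\nu$, and suppose that all three unit vectors are values. At the sum of three preimages, $\nu>0$ and $w>0$. Hence

$$P=\{\nu\ge0:\ w\ge0,\ \nu_1+\nu_2+\nu_3=1\}$$

is a polygon, and $\Phi>0$ exactly on its interior.

After normalization, $\Phi$ maps $\partial P$ to the boundary of the standard triangle, with winding number $\pm\deg\Phi=0$. Parametrize that boundary by $\mathbb R/3\mathbb Z$, so that the side $\Phi_i=0$ is $[i-1,i]$. The map lifts to a continuous $\theta:\partial P\to\mathbb R$. After cyclic renumbering, there are points $X,Y$ with $\theta(X)=1$ and $\theta(Y)=3$.

The zero set of each $\nu_i$ or $w_i$ is a face of $P$, so $\theta$ maps it into a single interval $[j-1,j]$ with $j\equiv i\pmod 3$. Consequently, one of $\nu_1,w_1$ vanishes on $\theta^{-1}(1)$ and is positive on $\theta^{-1}(3)$, and the other does the opposite. The rest of the argument is symmetric in $\nu$ and $w$, so assume that $\nu_1(X)=0$.

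On each of the two boundary arcs from $X$ to $Y$, take the last point with $\theta=1$. It is followed by a segment on which $1<\theta<2$, and on which $\nu_2$ or $w_2$ vanishes. The same function cannot vanish on both segments. Otherwise its zero set would be an edge with $X$ or $Y$ in its relative interior, and $\Phi_1$ would vanish on that whole edge.

So there is a point $X'$ with $\nu_1=\nu_2=0<w_1$. In the same way, there is a point $Y'$ with $w_1=w_3=0<\nu_1$. Then $\nu(X')^Tw(Y')=0<\nu(Y')^Tw(X')$, which contradicts the symmetry of $B$. □

**Lemma 5.4.** *If $\bar\lambda=0$ and $\iota_0=0$, then $\bar x$ is not persistent.*

*Proof.* At most three constraints are active. Denote their gradients by $a_i$, with $a_0=g$, and their multipliers by $\nu_i$. Set $\nu_0=0$ if the ellipsoid constraint is inactive. After adding $\frac\delta2\|y\|^2$ to $f$, the KKT system is

$$(H+\delta I)y+\nu_0y+\sum_i\nu_ia_i=0,\qquad\min(\nu_i,w_i(y))=0.\tag{5.1}$$

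We claim that $y=0$ is the only solution in a fixed neighborhood, for all small $\delta>0$. Otherwise, take solutions with $y\to0$, $y\ne0$, $\delta\downarrow0$ and constant support of $\nu$. Slater's condition gives $\nu=O(\|y\|)$. So we may assume that $(y,\nu)/\|y\|\to(e,\nu')$, where $He+\sum\nu_i'a_i=0$ and $\nu_ia_i^Te=0$. Multiplying (5.1) by $e^T$ gives

$$0<(\delta+\nu_0)e^Ty=\sum_i\nu_i'a_i^Ty\le0,$$

which proves the claim. The index thus remains zero, and it suffices to remove $\bar x$ for each small fixed $\delta>0$.

For such $\delta$, the compression of $H+\delta I$ to every subspace $\{y:a_i^Ty=0,\ i\in J\}$ is nonsingular. Hence the linearization of (5.1) has only the zero solution. Eliminating $y$ from it gives $\Phi(\nu)=\min(\nu,B\nu)=0$, where $B_{ij}=a_i^T(H+\delta I)^{-1}a_j$. By Lemma 2.1(ii), $\deg\Phi=0$. Choose $i$ as in Lemma 5.3.

Add $\varepsilon a_i^Ty$ to the objective, and replace $w_i$ by $w_i-\varepsilon$. Suppose that solutions $(y,\nu)\to0$ existed for a sequence $\varepsilon\downarrow0$. They would be $O(\varepsilon)$, since the linearization has only the zero solution. A cluster point $\nu'$ of $\nu/\varepsilon$ would then satisfy $\Phi(\nu'+\mathbf e_i)=\mathbf e_i$, a contradiction. □

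Now let $\bar\lambda>0$, so that $k\le2$. Write $x=\bar x+y+u$ with $y\in V$ and $u\in E$, and put $s=\lambda-\bar\lambda$. For small $s$, the KKT system is

$$Hy+s(g+y)+\sum_{i=1}^k\mu_ia_i=0,\tag{5.2}$$
$$su=0,\qquad w_0(y)=\tfrac12\|u\|^2,\qquad\Phi_i:=\min(\mu_i,w_i)=0.\tag{5.3}$$

Since $E\cap V=\{0\}$, the left side of (5.2) is a submersion at the origin. Its small zeros $z=(y,s,\mu)$ form an analytic semialgebraic manifold $M$ of dimension $k+1$.

If $k<2$, we replace $M$ by $M\times\mathbb R^{2-k}$, and for each $i>k$ we let $\mu_i=w_i$ be one of the new coordinates. This affects neither solvability nor absolute values of degrees. Thus $\dim M=3$ and $\Phi=(\Phi_1,\Phi_2)$.

Let $\Lambda$ be the tangent space of $M$ at $0$. Near $0$, the sets $M\cap\{s=0\}$ and $\Lambda\cap\{s=0\}$ coincide. Put

$$\ell=-g^Ty=w_0+\tfrac12\|y\|^2,\qquad[z,X]=\sum_{i=1}^2\big(\mu_i(z)w_i(X)-w_i(z)\mu_i(X)\big).$$

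Let $z\in M$, and let $X\in\Lambda$ have $y$-component $e$. Multiply (5.2) by $e^T$, multiply the linearized equation for $X$ by $y^T$, and subtract. This gives

$$[z,X]=s(z)(g+y)^Te+s(X)\ell(z).\tag{5.4}$$

Differentiating at $z=0$, we obtain

$$[X',X]=s(X)\ell(X')-s(X')\ell(X)\qquad(X,X'\in\Lambda).\tag{5.5}$$

**Lemma 5.5.** *If $\bar\lambda>0$, the vectors $g,a_1,\dots,a_k$ are independent, and $\iota_0=\iota_1=0$, then $\bar x$ is not persistent.*

*Proof.* We work in a small compact neighborhood of $0$ in $M$. Put

$$\Sigma=\{w_0=0\},\qquad\Pi=\{s=0,\ w_0\ge0\}.$$

Let $W=\Sigma$ if $E=\{0\}$, and $W=\Sigma\cup\Pi$ otherwise. By (5.3), stationary solutions near $\bar x$ correspond to zeros of $\Phi$ on $W$, so $0$ is the only such zero.

Adding constants to $w_0,w_i,\mu_i$ amounts to perturbing $\alpha,b,c$. In particular, it is enough to find arbitrarily small vectors outside $\Phi(W)$.

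*Step 1: shrinking the ellipsoid.* Call $z\in M$ *inward* if $\Phi(z)=0$ and $w_0(z)>0$. If there are no inward points near $0$, decreasing $\alpha$ removes $\bar x$.

Otherwise, consider inward points tending to $0$. Those with $s=0$ lie in $\Lambda$ and have $\ell>0$. For those with $s\ne0$, pass to a subsequence on which the same functions $\mu_i,w_i$ vanish and $z/\|z\|\to X$. Then $\ell(X)\ge0$ and $[z,X]=0$. By independence, the $y$-component $e$ of $X$ is nonzero. If $\ell(X)=0$, then (5.4) reads

$$0=s(z)e^Ty+s(X)\ell(z).$$

This is impossible, because $e^Ty>0$, $\ell(z)>0$ and $s(z)s(X)\ge0$. So $\ell(X)>0$.

We may therefore assume that some $X^*\in\Lambda$ satisfies $\Phi(X^*)=0$ and $\ell(X^*)>0$. Then $\Sigma$ is a smooth surface with tangent plane $T=\Lambda\cap\ker\ell$.

The map $(\mu_1,w_1,\mu_2,w_2)$ is injective on $T$. Indeed, pairing a kernel vector with $X^*$ in (5.5) shows that its $s$-component vanishes, and then its $y$-component lies in $E\cap V$. Also by (5.5),

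$$\mu_1\wedge w_1+\mu_2\wedge w_2=0\quad\text{on }T.\tag{5.6}$$

*Step 2: the surface $\Sigma$.* By Lemma 2.1(ii), the winding number of $\Phi$ along a small circle $\Gamma\subset\Sigma$ about $0$ is $\pm\iota_0=0$. Put $\Gamma_+=\{z\in\Gamma:\Phi(z)\ge0\}$. We shall show that, after renumbering,

$$\Sigma\text{ has no point near }0\text{ with }\Phi_1=0<\Phi_2,\tag{5.7}$$

and that one of the following holds:

(A) $\Gamma_+$ is empty, or it is connected and contains a zero of $\mu_2$ and a zero of $w_2$;

(B) $\Phi_2\le0$ on $\Pi$.

In one case we first make an arbitrarily small perturbation that creates no new zero on $W$. By semialgebraicity, the numbering and the alternative can be chosen independently of the small radius of $\Gamma$.

Suppose first that the two terms in (5.6) are nonzero. Each set $\Gamma\cap\{\Phi_i\ge0\}$ is then an arc of angle less than $\pi$, bounded by a zero of $\mu_i$ and a zero of $w_i$. The two arcs have no common endpoint. Since the winding number is zero, they are disjoint or nested. If they are nested, give the inner arc the number 2. Then (5.7) and (A) hold.

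Suppose now that both terms in (5.6) vanish. By injectivity, we can write $\{\mu_i,w_i\}=\{t_i,v_i\}$, where $t=(t_1,t_2)$ are coordinates on $\Sigma$ and $v_i=\beta_it_i$ on $T$. Let $X_1,X_2$ be the basis of $T$ dual to $t$. Let $e_i$ and $\sigma_i$ be the $y$- and $s$-components of $X_i$.

If $\beta_i=0$, then $e_i\ne0$, and (5.4) gives a sign $\rho_i=\pm1$ such that

$$\rho_iv_i=s\,e_i^Ty+\sigma_i\ell\quad\text{on }M.\tag{5.8}$$

Differentiation along $X^*$ shows that $\rho_i\sigma_i\ge0$. We shall use two facts.

- **(F1)** If $\beta_i=0$, then in a thin sector of $\Sigma$ about the positive $t_i$-axis, $v_i$ is positive when $\sigma_i\ne0$, and has the sign of $\rho_is$ when $\sigma_i=0$. This follows from (5.8).
- **(F2)** If $k=2$ and $\sigma_1=\sigma_2=0$, then $s$ has constant sign, possibly zero, on $\Sigma\setminus\{0\}$. Indeed, a zero of $s$ there lies in $\Lambda$ and has $\ell>0$. Then $s=0$ on all of $\Lambda$, so $M=\Lambda$ near $0$.

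Up to renumbering, there are three cases.

*Case 1: $\beta_2<0$.* On $\Gamma$, the set $\{\Phi_2\ge0\}$ lies close to the $t_1$-axis. Near the negative half-axis we have $\Phi_1<0$. Near the positive half-axis, this set is empty or is a short arc $C$, possibly a point, whose ends are zeros of $t_2$ and $v_2$.

The winding number is zero, so $\Phi_1$ has the same nonzero sign at both ends of $C$. It has this sign on all of $C$. This is clear if $\beta_1\ne0$, and follows from (F1) if $\beta_1=0\ne\sigma_1$. If $\beta_1=\sigma_1=0$, the sign is that of $\rho_1s$. Here $s$ is monotone on $C$ when $\sigma_2\ne0$, and (F2) applies when $\sigma_2=0$. Thus (5.7) and (A) hold.

*Case 2: $\beta_1>0$ and $\beta_2\ge0$.* The function $\Phi_1$ has exactly two zeros on $\Gamma$, one near each half of the $t_2$-axis, and it changes sign at both. Near the negative half, $\Phi_2<0$. Since the winding number is zero, $\Phi_2<0$ at the other zero too. This gives (5.7). By (F1), it also forces $\beta_2=\sigma_2=0$, so (5.8) gives (B).

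*Case 3: $\beta_1=\beta_2=0$.* For $\tau\ge0$, put $v_i^\tau=v_i+\tau|\sigma_i|$ and $\Phi_i^\tau=\min(t_i,v_i^\tau)$. By (5.8), on $\Sigma$ we have

$$\sum_i\rho_it_iv_i^\tau=s\,(t_1e_1+t_2e_2)^Ty+(\sigma^Tt)\big(\tau+\tfrac12\|y\|^2\big).\tag{5.9}$$

Here $e_1,e_2$ are independent, $y=t_1e_1+t_2e_2+O(\|t\|^2)$ and $s=\sigma^Tt+O(\|t\|^2)$. In particular, the factor multiplying $s$ in (5.9) is positive for small $t\ne0$.

Let $\sigma=0$. By (F2), $s$ has a constant sign. This sign is nonzero, since otherwise $v=0$ and $\bar x$ would not be isolated. If $\rho_1s>0$ and $\rho_2s>0$, then (5.9) gives $t^Tv>0$. The homotopy $\min(t,(1-\theta)v+\theta t)$, $0\le\theta\le1$, then has no zero on $\Gamma$, so the winding number is $\pm1$. This is excluded, and we may assume that $\rho_2s<0$. Now (5.9) gives (5.7), and (5.8) gives (B).

Let $\sigma\ne0$. We claim that $0$ is the only zero of $\Phi^\tau$ on $W$, in a neighborhood independent of $\tau$. Any other zero is not a zero of $\Phi$, so it has $v_i<0$ for some $i$ with $\sigma_i\ne0$. Since $\ell\ge\frac12\|y\|^2$ on $W$, (5.8) gives

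$$|s|>\frac{|\sigma_i|}{2\|e_i\|}\|y\|.$$

The point therefore lies in $\Sigma$, and $s$ and $\sigma^Tt$ have the same nonzero sign. The right side of (5.9) is then nonzero, while the left side vanishes. This proves the claim.

So we may replace $\Phi$ by $\Phi^\tau$, with $\tau>0$ arbitrarily small, and the winding number stays zero. Near $0$, we have $\Phi_i^\tau=t_i$ whenever $\sigma_i\ne0$. This cannot hold for both indices, so we may assume that $\sigma_1\ne0=\sigma_2$. The argument of Case 2 gives (5.7), and (5.8) gives (B).

*Step 3: the set $\Pi$.* If $E=\{0\}$ or (B) holds, then $(0,\varepsilon)\notin\Phi(W)$ for small $\varepsilon>0$, and we are done. So assume that $E\ne\{0\}$ and that (A) holds.

Put $\Lambda_0=\Lambda\cap\{s=0\}$. No $X\in\Lambda_0$ has $\Phi(X)=0$ and $\ell(X)>0$, because its small positive multiples would lie in $\Pi$. Together with the injectivity on $T$, this shows that $(\mu_1,w_1,\mu_2,w_2)$ is injective on $\Lambda_0$. By (5.5), the image is isotropic for the symplectic form $[\cdot,\cdot]$ on $\mathbb R^4$. Hence $\dim\Lambda_0=2$, and $R=\{X\in\Lambda_0:\Phi(X)\ge0\}$ is a pointed cone.

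Fix a small $\varepsilon>0$, and then a much smaller $\eta>0$. By (5.7) and compactness, $(\eta,\varepsilon)\notin\Phi(\Sigma)$. If $R$ has no point with $\Phi>0$, we are done.

Otherwise $R$ is a sector, and $\Phi>0$ exactly on its interior. Let $q$ be the number of its edges on which $\Phi_1=0$ and $\ell>0$. On each such edge $\Phi_2>0$, and $\Phi$ is linear and invertible on a thin adjoining subsector. By (5.7), all solutions of $\Phi=(0,\varepsilon)$ in $\Pi$ lie on these edges. Thus $\Phi=(\eta,\varepsilon)$ has exactly $q$ solutions in $\Pi$. Each is regular and has $w_0>0$. If $q=0$, we are done.

Suppose that $q=1$. By Lemma 2.1(ii), $\pm\iota_1$ is the degree of

$$M\times\mathbb R\ni(z,u)\mapsto\big(su,\ w_0-\tfrac12u^2,\ \Phi\big).$$

The value $(0,0,\eta,\varepsilon)$ has exactly two preimages, each of local degree $\pm1$. They are exchanged by $u\mapsto-u$, which corresponds to a reflection of the target, so their local degrees agree. Hence $\iota_1=\pm2$, a contradiction.

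Suppose that $q=2$. Then $\ell>0$ and $\Phi_2>0$ on $R\setminus\{0\}$. Moreover, $\mu_1$ vanishes on one edge and $w_1$ on the other. If $\Gamma_+$ is empty for all small circles, then $(\varepsilon,0)\notin\Phi(W)$ and we are done.

Otherwise, $s$ has no zero on the connected set $\Gamma_+$, since $w_0>0$ at small nonzero points of $R$. By (5.4), $[z,X]$ has the sign of $-s(z)$ whenever $z\in\Gamma_+$ and $X$ spans an edge of $R$. If $s>0$ on $\Gamma_+$, use (A) to choose $w_2(z)=0$ and $\mu_1(X)=0$; then $[z,X]\ge0$. If $s<0$, choose $\mu_2(z)=0$ and $w_1(X)=0$; then $[z,X]\le0$. Both are contradictions. □

**Lemma 5.6.** *If $\bar\lambda>0$, $g=a_1+a_2$ with $a_1,a_2$ independent, and $\iota_0=0$, then $\bar x$ is not persistent.*

*Proof.* Here $w_1+w_2=\ell$. The vectors of $\Lambda$ with $y=0$ are the multiples of $X^0=(0,1,(-1,-1))$.

We replace $w_0$ by $w_0-2\varepsilon$, and $w_1$ by $w_1-\eta$ with $\eta\in\{0,\varepsilon\}$. The two linear constraints then cannot be active together. So stationary solutions near $\bar x$ have $\min(\mu_1,\mu_2)=0$, their multipliers are close to $(\bar\lambda,0)$, and the description by $M$ applies.

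Step 1 of Lemma 5.5 remains valid, since $\min(\mu_1,\mu_2)=0$ at inward points ensures that $e\ne0$ there. We may thus assume that $X^*$ exists. The image of $\Lambda$ under $(w_1,w_2)$ is either $\mathbb R^2$ or the line through the nonnegative vector $(w_1,w_2)(X^*)$.

*Case 1: the image is $\mathbb R^2$.* The kernel is $\mathbb RX^0$, so the compression $H_Y$ of $H$ to $Y=V\cap a_1^\perp\cap a_2^\perp$ is nonsingular. On $V$, deform $H$ linearly into $H_Y\oplus I$.

Throughout this deformation, a small nonzero stationary solution $y$ would have small $s$ and satisfy $w_1+w_2=\frac12\|y\|^2$. Its component orthogonal to $Y$ would be $O(\|y\|^2)$. Projecting (5.2) onto $Y$ then gives a contradiction. So the index is unchanged.

For the final problem, $f\ge f(\bar x)$ at feasible points with $y\perp Y$. Changing the sign of the $Y$-component is therefore a free involution of the lower set, whose Euler characteristic must be even. Thus $\iota_0$ is odd, which is excluded.

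In the two remaining cases, $w_1=w_2=0$ on $T$, so $\mu:T\to\mathbb R^2$ is bijective.

*Case 2: the image is spanned by a positive vector.* By Step 1, inward points near $0$ have $w_1,w_2>0$, and hence $\mu=0$. The equations $\mu=0$ define a smooth curve in $M$ transversal to $\Sigma$, with $w_1,w_2>0$ on the half where $w_0>0$. For $\eta=0$, the perturbed problem on $V$ thus has exactly one stationary solution near $\bar x$, and it is nondegenerate. This gives $\iota_0=\pm1$, which is excluded.

*Case 3: $w_1=0$ on $\Lambda$, after renumbering.* Let $X^1\in T$ have $\mu=(1,0)$, and let $e\ne0$ be its $y$-component. Pairing with $X^*$ in (5.5) gives $s(X^1)=0$. So (5.4) becomes

$$w_1=-s\,e^Ty\quad\text{on }M.$$

Take $\eta=\varepsilon$. A stationary solution near $\bar x$ has $w_1\ge\varepsilon$. Therefore $s\ne0$, $u=0$ and $w_0=2\varepsilon=O(\|z\|^2)$.

Every limiting direction of such solutions thus lies in $T$, and has the form $tX^1+\sigma X^0$. Its $\mu$-component is $(t-\sigma,-\sigma)\ge0$, and $\sigma t\le0$ because $w_1>0$. Hence $t-\sigma>0$. All solutions near $0$ consequently satisfy

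$$\mu_1>0,\qquad\mu_2=0,\qquad w_0=2w_1=2\varepsilon.$$

The equations $\mu_2=0$ and $w_0=2w_1$ define an analytic curve tangent to $X^1$. On its half $\mu_1>0$, near $0$, the function $w_1$ either vanishes identically or has nonzero derivative. So there is at most one solution, and it is nondegenerate for the problem on $V$. Since $\iota_0=0$, there is none. □

*Proof of Theorem 5.1.* Sufficiency in (i) is Lemma 5.2(i). For necessity, let $\iota_0=\iota_1=0$. By Lemma 5.2(ii), we may restrict the problem to $\bar x+L$. Under (T2) with $\bar\mu\ne0$, the remaining linear constraint becomes redundant, and we delete it. One of Lemmas 5.4–5.6 now applies. Assertions (ii) and (iii) follow from (i) and Theorems 3.1 and 4.1. □

When the active linear constraints have positive multipliers, the index condition becomes a test on a linear system. The next corollary includes every problem with $m=0$.

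**Corollary 5.7.** *Assume Slater's condition. Suppose that, at each stationary solution, the active gradients are independent and the active linear constraints have positive multipliers. Then $S$ is continuous at $\bar\omega$ if and only if $S(\bar\omega)$ is finite and, at each stationary solution on the boundary of the ellipsoid, every solution $v\in L$ of $Hv=g$ satisfies*

$$g^Tv\ne0\ \text{ if }\bar\lambda>0,\qquad g^Tv>0\ \text{ if }\bar\lambda=0.$$

*Proof.* Let $\bar x$ be isolated. If it lies inside the ellipsoid, then $H$ is nonsingular and $\iota_0=\pm1$.

If $\bar\lambda>0$, the solutions of $Hy+sg=0$ in $V\times\mathbb R$ form a line. If $\ell\ne0$ on this line, then $\iota_0=\pm1$. Otherwise, Step 1 of Lemma 5.5 removes $\bar x$. The latter happens exactly when $Hv=g$ has a solution with $g^Tv=0$.

If $\bar\lambda=0$ and $\bar x$ lies on the boundary, isolation forces $g\perp\ker H$. Let $v$ be the solution of $Hv=g$ of least norm. By the proof of Lemma 5.4, $\iota_0\ne0$ exactly when

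$$g^T(H+\delta I)^{-1}g=g^Tv-\delta\|v\|^2+O(\delta^2)$$

is positive for small $\delta>0$, that is, when $g^Tv>0$. □

The next example shows that the ordinary index alone does not decide persistence, even for $m=1$.

**Example 5.8.** In $\mathbb R^4$, consider

$$\min\ -x_1-x_2^2-\tfrac12(x_3^2+x_4^2)\quad\text{s.t.}\quad\|x\|^2\le1,\ \ 2x_1+x_2\le2.$$

The gradient equations are $\lambda x_1+2\mu=1$, $(2-\lambda)x_2=\mu$ and $(\lambda-1)x_3=(\lambda-1)x_4=0$. There are exactly four stationary solutions:

$$\bar x=(1,0,0,0),\qquad(\tfrac12,\pm\tfrac{\sqrt3}2,0,0),\qquad(\tfrac78,\tfrac14,0,0).$$

The last three are nondegenerate. At $\bar x$, we have $\bar\lambda=1$, $\bar\mu=0$ and $E=\{0\}\times\mathbb R^2$.

Restrict the problem to the first $d$ coordinates, for $d=2,3,4$. The last three points have indices $1,1,(-1)^{d-1}$, so $\bar x$ has index $-1+(-1)^d$. Thus $\operatorname{ind}(\bar x)=\iota_0=0$, while $\iota_1=-2$. By Theorem 5.1, $S$ is continuous at these data. Since $\bar A$ has full rank and $4>2^m$, the bound in [14, Theorem 5.4] fails.

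We next show that the range $m\le2$ in Theorem 5.1(iii) cannot be enlarged.

**Example 5.9.** For $x=(x_0,x_1,x_2,x_3)$, put $\xi=(1-x_0,x_1,x_2,x_3)$. Minimize $\frac12\xi^TB\xi$ subject to $\|x\|\le1$ and $x_1,x_2,x_3\ge0$, where

$$B=\begin{pmatrix}-2&3&3&3\\3&-3&2&2\\3&2&-3&2\\3&2&2&-3\end{pmatrix}.$$

At $\bar x=(1,0,0,0)$, four constraints are active and all multipliers vanish. The definitions above give $E=\{0\}$ and $\iota_0=\iota_1=\operatorname{ind}(\bar x)$.

Consider $\min(\xi,B\xi+\theta\mathbf 1)=0$ with $\theta\ge0$, and write $\zeta=\xi_1+\xi_2+\xi_3$. If $\xi_0>0$, then $\xi_0\ge\frac32\zeta$, which forces $\zeta=0$. The support $\{1,2,3\}$ is also impossible, since it would give $\zeta+3\theta=0$. For $\theta=0$, the only solution is $0$, so $\bar x$ is isolated. For $\theta=1$, the solutions are $0$, four points with one positive coordinate, and three with two. Hence $\operatorname{ind}(\bar x)=1-4+3=0$.

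For $\xi\ge0$ with $\xi_0=\zeta$, we have $\xi^TB\xi\ge\zeta^2$. The form is negative along the feasible directions $(1,0,0,0)$ and $(\delta,1,0,0)$, for small $\delta>0$. These lie on opposite sides of the hyperplane $\xi_0=\zeta$. So $N(\bar x)$ is disconnected, and $\bar x$ is persistent by Proposition 4.3.

All these properties survive small symmetric changes of $B$. The active gradients are independent at every feasible point, and $B\mapsto B\xi$ is surjective for $\xi\ne0$. By the parametric Sard theorem, we can therefore change $B$ slightly so that all other stationary solutions are nondegenerate. Then $S$ is continuous at the resulting data, although $\iota_0=\iota_1=0$ at $\bar x$.

**Remark 5.10.** If $S(\bar\omega)\ne\emptyset$, each of conditions (i)–(iii), (v) and (vi) in [14, Theorem 5.6] forces $S(\bar\omega)$ to be a singleton. For (v) and (vi), the reason is that an interior global minimizer makes the problem convex. Condition (iv), the lower semicontinuity of $G$, is not sufficient. For $f(x)=x-\frac12x^2$ on $[-1,1]$, the global solution $-1$ is unique, but the stationary solution $1$ disappears when the linear coefficient increases.

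## 6 Conclusions

Under Slater's condition, the stationary and global solution maps of every ETRS are upper Hölder continuous with the sharp exponent $1/3$ (Theorem 3.1). Lower semicontinuity of the stationary solution map at a point is equivalent to Hölder continuity there (Corollary 4.2). Two indices characterize this property for $m\le2$, and more generally when all stationary solutions are tame (Theorem 5.1). Example 5.9 shows that a criterion for all problems with $m\ge3$ needs further information; we leave that question open.
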